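# Finding the Worst Shift: When a Dominant Direction Can Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust validation protects a prediction set against covariate shift by searching for the direction in which coverage is worst. In general this search is intractable. Cauchois, Gupta, Ali and Duchi assume that one linear direction is worst at every score threshold, and they recover it by least squares when the covariates are elliptical. We ask whether their assumption, which posits no regression model, is itself a source of tractability. Suppose the score increases along the dominant direction, and the projection on that direction has bounded density and tail index $\nu$. With no other condition on the covariates, alternating isotonic regression and least squares optimizes their nonconvex rank criterion to accuracy $(d/n)^{\min\{1/2,\,1-1/\nu\}}$ for $\nu>1$, up to logarithms. Under the continuous LWE assumption, no polynomial-time method has a better exponent, and none has a positive exponent when $\nu\le1$. This holds even for Student $t$ covariates, although exhaustive search has exponent $1/2$ for every $\nu$. We also give guarantees and lower bounds for coverage, and show that monotonicity cannot be dropped.

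*Keywords:* Conformal inference, Distribution shift, Stochastic orders, Isotonic regression, Computational lower bounds

## 1 Introduction

A prediction set with correct marginal coverage may cover poorly on part of the covariate space, and future data may concentrate there. Cauchois et al. [3] therefore calibrate against the worst sufficiently large region. For half-spaces, finding that region is a form of agnostic learning, which is computationally hard even for Gaussian covariates [5, 9, 18].

To make the worst direction a well-defined target, they impose a stochastic dominance condition. They show that the dominant direction maximizes a nonconvex rank criterion. They compute it in two situations: when the class of directions is dense in $L^2$, and when directions are linear and the covariates are elliptical with finite variance. This leaves a question. *If a dominant linear direction exists, can it be found efficiently?*

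Formally, we observe $n\ge d$ i.i.d. copies of $(X,S)$, where $X\in\mathbb R^d$ and the nonconformity score $S=s(X,Y)$ has continuous c.d.f. $F_S$. Let $\mathcal H$ consist of all open and closed half-spaces, together with $\emptyset$ and $\mathbb R^d$. For $\delta\in(0,1)$, the worst coverage of the set $\{y:s(x,y)\le q\}$ is
$$\mathrm{WC}(q)=\inf\{P(S\le q\mid X\in H):H\in\mathcal H,\ P(X\in H)\ge\delta\}.$$
We have two goals: to find the worst direction, and to find a threshold $\hat q$ with small *coverage error* $|\mathrm{WC}(\hat q)-(1-\alpha)|$.

Both goals involve only ranks and probabilities, so heavy tails are no statistical obstacle. Yet the tail along the dominant direction determines what can be computed. Say that a method has *exponent* $\tau$ if its expected error is at most $d^An^{-\tau}$ for some constant $A$ and all $n\ge d\ge2$. Under the assumptions below, the supremal exponents for finding the direction are as follows.

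| Tail index | $\nu\le1$ | $1<\nu\le2$ | $\nu>2$ |
|---|---|---|---|
| Unlimited time | $1/2$ | $1/2$ | $1/2$ |
| Polynomial time | $0$ | $1-1/\nu$ | $1/2$ |

### 1.1 Background: dominant directions and the rank criterion

For a function $v$ and $\delta\in[0,1]$, let
$$h_{v,\delta}=1\{v>c\}+\theta\,1\{v=c\},$$
with $c$ and $\theta\in[0,1]$ chosen so that $Eh_{v,\delta}(X)=\delta$. This selects the top fraction $\delta$ according to $v$, breaking ties at random. Let $\mathcal G$ be the set of nondecreasing maps $g:\mathbb R\to[0,1]$, and write $g_q=1\{\cdot>q\}$. Define
$$L_v^g(\delta)=E[g(S)h_{v,\delta}(X)],\qquad R^g(v)=\int_0^1L_v^g(\delta)\,d\delta .$$
Each curve $L^g_v$ is nondecreasing and 1-Lipschitz, and runs from $0$ to $Eg(S)$. Taking $g=F_S$ gives the three-sample rank criterion of [3, Appendix A.2], with ties counted by half:
$$R(v)=P(S_1\ge S_2,\,v(X_1)>v(X_3))+\tfrac12P(S_1\ge S_2,\,v(X_1)=v(X_3)).$$
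The *regret* of $v$ is $(R^\star-R(v))_+$, where $R^\star$ is the supremum of $R$ over linear functions. It measures the miscoverage that $v$ fails to expose, averaged over thresholds and region sizes.

Let $v^\star$ be affine, with $T=v^\star(X)$ continuously distributed. For linear directions, the upper-orthant condition of [3] takes the following form.

**Assumption 1** (Dominance). For all $q\in\mathbb R$ and $H\in\mathcal H$,
$$P(S>q,\,X\in H)\le L^{g_q}_{v^\star}(P(X\in H)).$$

We add that moving along this direction makes the score larger.

**Assumption 2** (Monotonicity). The conditional law of $S$ given $T=t$ is stochastically nondecreasing in $t$.

### 1.2 Related work

Rank correlation estimators [8, 16] converge at rate $n^{-1/2}$ but require nonconvex optimization. Least squares recovers a single index under elliptical designs [14], and [3] extends this to Assumption 1. We know of no earlier polynomial-time guarantee for linear directions under dominance without such symmetry.

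Our procedure is the Isotron of Kalai and Sastry [13] (see also [12]), run on whitened covariates, and Lemma 4 is the perceptron argument underlying their analysis. Those papers assume a single-index model with a Lipschitz link. Without a model, Gopalan et al. [7] show that calibration and approximate orthogonality of residuals give guarantees for convex matching losses. Hu, Tian and Yang [10] obtain such guarantees from the Isotron, and Bateni et al. [1] study how many linear scores they require. The link between isotonic regression and ROC hulls appears in [6]. Our new step, Lemma 3, uses dominance to turn a bound on one residual correlation into a bound on the whole curve of half-space miscoverage.

Our lower bounds start from continuous LWE [2]. Turning its samples into periodic labels is an established technique [5, 11, 17, 18]. Instances with Gaussian covariates cannot serve here, because under Assumption 1 least squares would solve them. We construct hard instances that satisfy both assumptions exactly.

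### 1.3 Two motivating examples

**Example 1** (Heteroskedastic regression [3]). Let $S=\sigma(w^TX)|N|$, with $\sigma$ positive and nondecreasing and $N$ independent Gaussian noise. Both assumptions hold for any law of $X$ under which $w^TX$ is continuous.

**Example 2** (Dominance without a single index). Let $X=Z/W$, where $Z\sim\mathsf N(0,I_d)$ and $W\sim\chi_\nu$ are independent, so that $X$ is a rescaled multivariate $t_\nu$. Let $S=w^TZ+N$. Conditioning on $W$ and applying the Neyman–Pearson lemma gives Assumption 1. Polar coordinates for $(W,w^TZ)$ give Assumption 2. For $d\ge2$, however, the law of $S$ given $X$ depends on $\|X\|$ as well as on $w^TX$.

By Lemma 1 below, both assumptions survive mixing populations that share $v^\star$ and the law of $S$ given $T$. Such mixtures need be neither elliptical nor single-index.

## 2 Finding the worst direction in polynomial time

### 2.1 Characterizing and relaxing dominance

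Let $\overline{\mathcal H}$ be the convex hull of the indicators of sets in $\mathcal H$. The *defect* of $v^\star$ is
$$\sup_{g\in\mathcal G,\ h\in\overline{\mathcal H}}\big\{E[g(S)h(X)]-L^g_{v^\star}(Eh(X))\big\}\in[0,1].$$

**Lemma 1.** *Let Assumption 2 hold, and put $u_g(t)=E[g(S)\mid T=t]$. Then Assumption 1, zero defect, and the following condition are equivalent:*
$$E[(g(S)-\lambda)h(X)]\le E(u_g(T)-\lambda)_+\quad\text{for all }g\in\mathcal G,\ h\in\overline{\mathcal H},\ \lambda\in\mathbb R.\tag{1}$$

See Appendix A.1 for a proof.

For $\zeta\in[0,1]$, let $\mathcal Q(\nu,\kappa,\zeta)$ be the class of laws with an affine $v^\star$ such that

- the defect of $v^\star$ is at most $\zeta$;
- $T$ has density at most $\kappa$;
- $P(|T|>t)\le t^{-\nu}$ for all $t>0$.

Any constant in the tail bound can be absorbed into $\kappa$ by rescaling $v^\star$. Other projections of $X$ need have neither moments nor densities.

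### 2.2 The procedure and its guarantees

Write $P_n$ for the empirical distribution, and $\hat L$ and $\hat R$ for $L$ and $R$ computed under it.

> **Algorithm 1** (Worst-direction search)
>
> **Input:** the sample and a transformation $g\in\mathcal G$. Set $\ell_0=0$.
>
> **For** $k=0,\dots,n-1$:
> 1. Fit the isotonic regression of $g(S_i)$ on $\ell_k(X_i)$, and extend it to a nondecreasing step function $u_k:\mathbb R\to[0,1]$.
> 2. Set $v_k=u_k\circ\ell_k$ and $e_k=g(S)-v_k(X)$.
> 3. Let $\ell_{k+1}$ be $\ell_k$ plus an affine least-squares fit of $e_k$ on $X$.
>
> **Return** the iterate $\hat v_g$ that maximizes $\hat R^g(v_k)$.

The procedure has no tuning parameters and uses $O(n^2(d+\log n))$ arithmetic operations. Its first direction $\ell_1$ is the least-squares direction. The upper level sets of $\hat v_g$ are parallel half-spaces, so each $h_{\hat v_g,\delta}$ is a mixture of at most two of them.

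For $\eta=d/n$, define
$$\varepsilon_n=\begin{cases}\sqrt\eta,&\nu>2,\\ \sqrt\eta\,\log^{3/2}(e/\eta),&\nu=2,\\ (\eta\log(e/\eta))^{1-1/\nu},&1<\nu<2,\end{cases}\qquad\quad B_n=\kappa\big(\varepsilon_n+\zeta^{1-1/\nu}\big).$$

**Theorem 1.** *Let $\nu>1$. For every law in $\mathcal Q(\nu,\kappa,\zeta)$,*
$$E\sup_{g\in\mathcal G}\int_0^1\big|L^g_{v^\star}(\delta)-L^g_{\hat v_g}(\delta)\big|\,d\delta\le C_\nu B_n .$$
*In particular, when $g$ is the empirical c.d.f. of the scores, $\hat v_g$ has expected regret at most $C_\nu B_n$.*

We prove the theorem in Appendix A.2.

To choose a threshold, set
$$\hat\mu(q)=\hat L^{g_q}_{\hat v_{g_q}}(\delta),\qquad \hat q=\min\{q:\hat\mu(q)\le\alpha\delta\}.$$
This takes at most $n$ runs of Algorithm 1, since $\hat\mu$ changes only at observed scores.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$E\,|\mathrm{WC}(\hat q)-(1-\alpha)|\le C_\nu\sqrt{B_n}/\delta .$$

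See Appendix A.3 for the proof. The bound is two-sided: the prediction set is nearly valid on every half-space of mass at least $\delta$, and nearly exact on the worst one.

## 3 The computational cost of heavy tails

### 3.1 The statistical benchmark

Throughout this section, $\kappa$ is fixed and exceeds a constant depending only on $\nu$.

**Proposition 1.** *For every $\nu>0$, the minimax expected regret over $\mathcal Q(\nu,\kappa,0)$ has order $\sqrt{d/n}$. Over $\mathcal Q(\nu,\kappa,\zeta)$, exhaustive search has expected coverage error at most $C(\sqrt{d/n}+\zeta)/\delta$.*

See Appendix B.1. Algorithm 1 is thus minimax rate optimal when $\nu>2$.

### 3.2 Lower bounds for polynomial time

Put $\omega=6\sqrt d$. A *planted* sample is a pair $(Z,\Theta)$ with
$$Z\sim\mathsf N(0,I_d),\qquad \Theta=\omega w^TZ+N \bmod 2\pi .$$
Here $N\sim\mathsf N(0,1)$ is independent noise, and $w$ is a uniformly random unit vector shared by all samples. In a *null* sample, $\Theta$ is uniform and independent of $Z$.

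**Assumption 3** (Continuous LWE). No $\mathrm{poly}(d)$-time algorithm distinguishes planted from null samples with advantage bounded away from zero.

In the normalization of Bruna et al. [2], the frequency is $\omega/\sqrt{2\pi}\ge2\sqrt d$ and the noise level is $1/\sqrt{2\pi}$. They prove that a distinguisher for such parameters gives a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

In our lower bounds on regret, an algorithm may return any function that can be evaluated in polynomial time.

**Theorem 2.** *Let Assumption 3 hold. Fix $\nu>0$, $\alpha,\delta\in(0,1)$ and $\tau>(1-1/\nu)_+$. Over the laws with spherical multivariate $t_\nu$ covariates that satisfy Assumptions 1 and 2, no polynomial-time algorithm has exponent $\tau$, either for regret or for coverage error.*

These laws belong to $\mathcal Q(\nu,\kappa,0)$. Theorems 1 and 2 and Proposition 1 therefore establish the table in the introduction. In particular, ellipticity does not make the problem tractable without a moment condition.

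The next result shows that the powers of the defect in Theorem 1 and Corollary 1 are also optimal.

**Theorem 3.** *Let Assumption 3 hold. Fix $\nu>1$, $\tau>1-1/\nu$, $A<\infty$, $\alpha\in(0,1)$ and $\delta=1/2$. Let $\zeta=d^{-K}$, where $K$ is any sufficiently large constant. Over $\mathcal Q(\nu,\kappa,\zeta)$, no algorithm using $\mathrm{poly}(d)$ samples and time has*

*(a) expected regret at most $d^A\zeta^{\tau}$, or*

*(b) expected coverage error at most $d^A\zeta^{\tau/2}$.*

Take $\zeta=1/n$. For $1<\nu\le2$, the supremal polynomial-time exponent for coverage over $\mathcal Q(\nu,\kappa,1/n)$ is then exactly $(1-1/\nu)/2$. At $\nu=2$, requiring polynomial time slows the rate from $n^{-1/2}$ to $n^{-1/4}$. We prove both theorems in Appendices B.2–B.4.

### 3.3 Dominance without monotonicity

Light tails do not make Assumption 1 sufficient on its own.

**Theorem 4.** *Let Assumption 3 hold, and fix $\alpha\in(0,1)$ and $\delta\in(0,1/3]$. Consider the laws satisfying Assumption 1 for which every unit projection of $X$ has density and sub-Gaussian norm at most a sufficiently large universal constant. Over this class, no polynomial-time algorithm has a positive exponent for coverage error.*

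See Appendix B.5 for the proof.

## 4 Discussion and conclusions

Dominance was introduced to identify a worst direction. Together with monotonicity, it also makes that direction computable, at a rate set by the tail of a single projection. Algorithm 1 relies on correlations between residuals and covariates, and so inherits the slow rate of heavy-tailed mean estimation. Theorem 2 shows that no truncation, reweighting or other efficient device improves the exponent.

Several questions remain. Our computational lower bounds are conditional, and they do not track polynomial factors in $d$. The matching lower bound for coverage allows a defect of $1/n$ and covers $\nu\le2$. With zero defect and $\nu>1$, we place the coverage exponent only between half the regret exponent and the regret exponent itself. It would also be useful to find a corresponding condition for slabs and balls.

## A Proofs of the upper bounds

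### A.1 Proof of Lemma 1

Since $u_g$ is nondecreasing, the variational formula for conditional value-at-risk gives
$$L^g_{v^\star}(\delta)=\inf_\lambda\{\lambda\delta+E(u_g(T)-\lambda)_+\}.$$
Hence, for fixed $g$ and $h$, inequality (1) holds for all $\lambda$ if and only if $E[g(S)h(X)]\le L^g_{v^\star}(Eh(X))$. So (1) is equivalent to zero defect, which implies Assumption 1.

Conversely, $g=\int_0^11\{g>c\}\,dc$ is a mixture of threshold functions and constants. Assumption 1 therefore gives (1) when $h$ is the indicator of a half-space. As (1) is linear in $h$, it extends to $\overline{\mathcal H}$. ∎

### A.2 Proof of Theorem 1

Call $v$ a *monotone index* if $v=u\circ\ell$ with $\ell$ affine and $u$ nondecreasing. For such $v$, we have $h_{v,\delta}\in\overline{\mathcal H}$.

**Lemma 2.** *Suppose $|(P-P')[g(S)h(X)]|\le\epsilon$ for all $g\in\mathcal G$ and $h\in\overline{\mathcal H}$. Then the curves $L^g_v$ of a monotone index under $P$ and $P'$ differ by at most $2\epsilon$. The defects of an affine function differ by at most $4\epsilon$.*

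*Proof.* A selection $h_{v,\delta}$ under $P$ is also a selection under $P'$, at a level within $\epsilon$ of $\delta$. Its value changes by at most $\epsilon$, and the curves are 1-Lipschitz. This gives the first claim. In the definition of the defect, the expectation, the argument of the curve, and the curve change by at most $\epsilon$, $\epsilon$ and $2\epsilon$. ∎

We next control the empirical process. For $p\in(0,1]$, let
$$\Delta(p)=\sup_{g\in\mathcal G,\ H\in\mathcal H:\,P(H)\le p}|(P_n-P)[g1_H]|,\qquad \bar\Delta(p)=\sup_{g\in\mathcal G,\ H\in\mathcal H}\frac{|(P_n-P)[g1_H]|}{1+P(H)/p}.$$
In these suprema it suffices to take $g$ to be the indicator of a half-line, and the resulting sets have VC dimension $O(d)$.

We use the following maximal inequality [4, Corollary 5.1]. For a class of sets with VC dimension $V$ and probabilities at most $p$, the expected maximal deviation is at most $C\{\sqrt{pV\log(e/p)/n}+V\log(e/p)/n\}$. Since $\bar\Delta(p)\le\sum_{j\ge0}2^{1-j}\Delta(2^jp\wedge1)$, it gives
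$$E\Delta(1)\le C\sqrt\eta,\qquad E\bar\Delta(p)\le C\big\{\sqrt{p\eta\log(e/p)}+\eta\log(e/p)\big\}.\tag{2}$$
Averaging over half-spaces shows that
$$|(P_n-P)[gh]|\le2\bar\Delta(p)\quad\text{for all }g\in\mathcal G\text{ and }h\in\overline{\mathcal H}\text{ with }Ph=p.\tag{3}$$

Let $p(t)=P(T>t)$ for $t>0$ and $p(t)=P(T\le t)$ for $t\le0$, and let $p_n(t)$ be its empirical version. With the convention $\bar\Delta(0)=\infty$, set
$$\mathcal E=\int_{\mathbb R}\min\{8\bar\Delta(p(t)),\ p(t)+p_n(t)\}\,dt .$$

**Lemma 3.** *Let $g\in\mathcal G$, and let $v$ be a $[0,1]$-valued monotone index. Suppose the sample residuals $e=g(S)-v(X)$ sum to zero on each level set of $v$. Then $D=L^g_{v^\star}-L^g_v$ satisfies*
$$\int_0^1|D|\le\kappa\big\{P_n[eT]+\mathcal E+C_\nu\zeta^{1-1/\nu}\big\}.$$

*Proof.* Fix $t$, and put $\delta_t=P(T>t)$ and $h^\star=1\{T>t\}$. Let $h=h_{v,\delta_t}$, with cutoff $c\in[0,1]$. The hypothesis gives $P_n[eh]=0$. Also $(v-c)(h-h^\star)\ge0$ pointwise. Therefore
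$$P_n[eh^\star]=P_n[e(h^\star-h)]\ge P_n[(g(S)-c)(h^\star-h)].$$
Under $P$, the last expression equals $D(\delta_t)$, because $h$ and $h^\star$ have the same mean.

By (3), replacing $P_n$ with $P$ costs at most $8\bar\Delta(p(t))$. For $t\le0$ we apply (3) to the complements $1-h$ and $1-h^\star$.

We also have $|D(\delta_t)|\le\min\{\delta_t,1-\delta_t\}\le p(t)$. Since $P_ne=0$, we have $|P_n[eh^\star]|\le p_n(t)$. Combining the two estimates,
$$D(\delta_t)\le P_n[e1\{T>t\}]+\min\{8\bar\Delta(p(t)),\,p(t)+p_n(t)\}.$$
Integrating over $t$, and again using $P_ne=0$, gives $\int D(\delta_t)\,dt\le P_n[eT]+\mathcal E$.

Dominance enters now. The defect bound gives $D\ge-\zeta$, so
$$|D(\delta_t)|\le D(\delta_t)+2\min\{\zeta,p(t)\}.$$
The tail bound gives $\int\min\{\zeta,p(t)\}\,dt\le C_\nu\zeta^{1-1/\nu}$. Finally, the density bound gives $\int_0^1|D|\le\kappa\int|D(\delta_t)|\,dt$. ∎

**Lemma 4.** *For every $g$, some iterate of Algorithm 1 satisfies $P_n[e_kT]\le n^{-1}(\sum_iT_i^2)^{1/2}$.*

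*Proof.* Work in $L^2(P_n)$, and let $\Pi$ be the projection onto affine functions. Isotonic regression is projection onto a convex cone containing $\ell_k$, so $\langle e_k,\ell_k\rangle\le0$. Thus
$$\|\ell_{k+1}\|^2=\|\ell_k\|^2+2\langle e_k,\ell_k\rangle+\|\Pi e_k\|^2\le\|\ell_k\|^2+1 .$$
As $T$ is affine, $\sum_{k<n}\langle e_k,T\rangle=\langle\ell_n,T\rangle\le\sqrt n\,\|T\|$. Divide by $n$. ∎

We now combine the lemmas. Isotonic fits equal the sample mean on each level set, so Lemma 3 applies to every iterate. By Lemma 2, $R^g(\hat v_g)\ge R^g(v_k)-4\Delta(1)$ for all $k$. For every monotone index, $\int|D|\le\int D+2\zeta$. Hence, simultaneously for all $g$,
$$\int_0^1|L^g_{v^\star}-L^g_{\hat v_g}|\le\kappa\Big\{n^{-1}\big(\textstyle\sum_iT_i^2\big)^{1/2}+\mathcal E+C_\nu\zeta^{1-1/\nu}\Big\}+4\Delta(1)+2\zeta.\tag{4}$$

It remains to take expectations. Define the nondecreasing function
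$$\psi(p)=\min\{p,\sqrt{p\eta\log(e/p)}\}.$$
By (2), the integrand of $\mathcal E$ has expectation at most $C\psi(p(t))$.

Let $N_t=\#\{i:|T_i|>t\}$. Minkowski's inequality gives $(\sum_iT_i^2)^{1/2}\le\int_0^\infty\sqrt{N_t}\,dt$. Moreover,
$$E\sqrt{N_t}\le\min\{EN_t,\sqrt{EN_t}\}\le n\psi(P(|T|>t)).$$
Both random terms inside the braces in (4) therefore have expectation at most a constant times
$$\int_0^\infty\psi(1\wedge t^{-\nu})\,dt=\psi(1)+\frac1\nu\int_0^1\psi(p)\,p^{-1-1/\nu}\,dp\le C_\nu\varepsilon_n .$$
The last inequality follows by splitting the integral at $p=\eta\log(e/\eta)$.

Since $P(|T|\le2)\ge1/2$, we have $\kappa\ge1/8$, so $C_\nu B_n$ also absorbs the last two terms of (4). This proves the first claim.

For the regret, let $\hat F$ be the empirical c.d.f. Use $R^\star\le R(v^\star)+\zeta$, together with $|R^{\hat F}(v)-R(v)|\le\|\hat F-F_S\|_\infty$ and $E\|\hat F-F_S\|_\infty\le Cn^{-1/2}$. ∎

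### A.3 Proof of Corollary 1

Put $\mu(q)=\delta(1-\mathrm{WC}(q))$. This is continuous, since $|\mu(q)-\mu(q')|\le|F_S(q)-F_S(q')|$. If $P(H)\ge\delta$, then $\delta1_H/P(H)$ lies in $\overline{\mathcal H}$ and has mean $\delta$. Consequently
$$L^{g_q}_{v^\star}(\delta)\le\mu(q)\le L^{g_q}_{v^\star}(\delta)+\zeta.\tag{5}$$

A difference $D$ of two curves is 1-Lipschitz and vanishes at $0$ and $1$, so $\|D\|_\infty^2\le\int|D|$. Let $\mathcal D=\sup_q|\hat\mu(q)-\mu(q)|$. Theorem 1, Lemma 2 and (5) give $E\mathcal D\le C_\nu\sqrt{B_n}$.

By the definition of $\hat q$, we have $\mu(\hat q)\le\alpha\delta+\mathcal D$, while $\mu(q)>\alpha\delta-\mathcal D$ for all $q<\hat q$. Continuity gives $|\mu(\hat q)-\alpha\delta|\le\mathcal D$. ∎

## B Proofs of the lower bounds

Most of our instances generate the score from a *tilt*, meaning a mean-zero variable $\xi\in[-1,1]$ jointly distributed with $X$. Given $(X,\xi)$, draw $S$ with density $1+\xi(2x-1)$ on $[0,1]$.

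Then $S$ is uniform, and $E[g(S)\mid X,\xi]=\int_0^1g+c_g\xi$ with $c_g\ge0$. It therefore suffices to check Assumptions 1 and 2 with $\xi$ in place of $g(S)$. Direct calculation gives, for $q\in[0,1]$,
$$R(v)=\frac14+\frac16\int_0^1E[\xi h_{v,\delta}]\,d\delta,\qquad \mathrm{WC}(q)=q-a\,q(1-q),\tag{6}$$
where $a=\sup\{E[\xi\mid X\in H]:P(H)\ge\delta\}\in[0,1]$.

### B.1 Proof of Proposition 1

For the upper bound on regret, maximize $\hat R^{\hat F}$ over linear functions. For coverage, replace $\hat\mu(q)$ by the maximum of $\hat L^{g_q}_v(\delta)$ over linear $v$. Lemma 2, (2) and the argument following (5) give both bounds.

For the lower bound, let $X$ be standard Gaussian and $\xi=\gamma\,\mathrm{sign}(w^TX)$, with $\gamma\le1/2$. Both assumptions hold, and $R^\star=1/4+\gamma/24$.

For any $v$, the centered midrank $k=\int_0^1h_{v,\delta}\,d\delta-1/2$ satisfies $Ek^2\le1/12$. If the angle between $w$ and $w'$ is at least $\pi/3$, the two signs agree with probability at most $2/3$. Cauchy–Schwarz then gives
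$$E\big[k(X)\{\mathrm{sign}(w^TX)+\mathrm{sign}(w'^TX)\}\big]\le\sqrt2/3<1/2 .$$
By (6), the regrets of $v$ under $w$ and $w'$ sum to at least $c\gamma$.

There are at least $\max\{2,e^{cd}\}$ unit vectors with pairwise angles at least $\pi/3$. The pairwise $n$-sample KL divergences are at most $Cn\gamma^2$. Take $\gamma=c\sqrt{d/n}$ and apply Fano's inequality, or Le Cam's two-point bound when $d$ is bounded. ∎

### B.2 A hidden direction that is exactly dominant

Let $\varphi$ be the standard normal density. We use Price's identity [15]. For standard normals $Z_1,Z_2$ with correlation $\rho$, and smooth $f$ with bounded derivative,
$$\partial_\rho E[f(Z_1)1\{Z_2>x\}]=\varphi(x)\,Ef'(\rho x+\sqrt{1-\rho^2}\,N).\tag{7}$$
For $f(z)=\sin\omega z$, the right side is $\omega e^{-\omega^2(1-\rho^2)/2}\varphi(x)\cos(\omega\rho x)$.

The construction superposes oscillations at many scales so that their average is monotone. Fix $\nu>0$, $\beta\in((\nu-1)_+,\nu)$ and $s_0\in(0,1]$. Constants $c$ and $C$ depend only on $\nu$ and $\beta$. Define
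$$M(x)=\int_0^\infty y^{-(1+\nu)/2}e^{-y/2-x^2/(2y)}\,dy,\qquad b(s)=c_0\,\omega^{-1}s_0^\beta M(\omega s),$$
where $c_0$ is a small constant chosen below.

Since $(1+x)e^{-x/2}\le Cx^{-\beta/2}$ and $\beta>\nu-1$, we have $M(x)+x|M'(x)|\le Cx^{-\beta}$. Thus
$$\omega\{b(s)+s|b'(s)|\}\le Cc_0(s_0/s)^\beta.\tag{8}$$
A change of variables gives, for $s,k>0$,
$$s^{\nu-1}M(ks)=\int_0^\infty y^{-(1+\nu)/2}e^{-ys^2/2-k^2/(2y)}\,dy.\tag{9}$$

Let $Q_w$ be the law with covariates $X=Z/W$ as in Example 2, and tilt
$$\xi=\begin{cases}b(W)\sin(\omega w^TZ),&W>s_0,\\ \tanh(w^TZ),&W\le s_0.\end{cases}$$
For small $c_0$, (8) gives $e^{1/2}b(s)\le1$ for all $s\ge s_0$.

**Lemma 5.** *If $c_0=c_0(\nu,\beta)$ is small enough, then $Q_w$ satisfies Assumptions 1 and 2 with $T=w^TX$. Moreover, with $\gamma=s_0^\beta\omega^{-\nu-2}$,*
$$E[\xi1\{T>0\}]\ge cc_0\gamma-Cs_0^\nu.$$

*Proof.* **Dominance.** By spherical symmetry, it suffices to show for each $t$ that $E[\xi1\{v^TX>t\}]$ is nondecreasing in $\rho=v^Tw$ over unit vectors $v$. Apply (7) conditionally on $W$.

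On $\{W\le s_0\}$ the derivative is nonnegative. It is bounded below by a constant if in addition $|t|W\le1$. This event therefore contributes at least $c(s_0\wedge|t|^{-1})^\nu$.

The remaining contribution is $E[J(W);W>s_0]$, where
$$J(s)=\omega b(s)\,e^{-\omega^2(1-\rho^2)/2}\varphi(ts)\cos(\omega\rho ts).$$
By (9), $s^{\nu-1}e^{-s^2/2}b(s)\varphi(ts)$ is a positive mixture of centered Gaussian functions of $s$. Its cosine transform is positive, so $EJ(W)\ge0$.

If $|t|s_0\le1$, then (8) gives
$$E[J(W);W>s_0]\ge-E[|J(W)|;W\le s_0]\ge-Cc_0s_0^\nu .$$
If $|t|s_0>1$, it gives
$$E[J(W);W>s_0]\ge-Cc_0E\varphi(tW)\ge-Cc_0|t|^{-\nu}.$$
In both cases the total derivative is nonnegative for small $c_0$.

**The oscillating part.** Condition on $T=t=\tan\theta$. Then $(W,w^TZ)=(r\cos\theta,r\sin\theta)$, where $r$ has the $\chi_{\nu+1}$ density $p(r)\propto r^\nu e^{-r^2/2}$.

Let $u(\theta)$ and $u_0(\theta)$ be the conditional means of $\xi$ and of $\xi_0=b(W)\sin(\omega w^TZ)$. Both are continuous and odd, so we consider only $\theta\in(0,\pi/2)$. Apply (9) with $s=r$ and $k=\omega\cos\theta$, and use
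$$\int_0^\infty re^{-ar^2/2}\sin(xr)\,dr=\sqrt{\pi/2}\,x\,a^{-3/2}e^{-x^2/(2a)}.$$
This yields
$$u_0(\theta)=c_\nu c_0s_0^\beta\sin\theta\int_0^\infty\frac{y^{-(1+\nu)/2}}{(1+y)^{3/2}}\exp\Big\{-\frac{\omega^2}{2y}+\frac{\omega^2\sin^2\theta}{2y(1+y)}\Big\}\,dy.$$
In particular, $u_0$ is increasing.

Restricting the integral to $y\ge\omega^2$ gives $u_0(\theta)\ge cc_0\gamma\sin\theta$. By (8), $E|\xi-\xi_0|\le Cs_0^\nu$. These two bounds prove the inequality in the lemma.

**Monotonicity.** Put $r_0=s_0/\cos\theta$, so that $dr_0/d\theta=r_0t$. Differentiation gives $u'=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\int_0^{r_0}r\cos\theta\,\tanh'(r\sin\theta)\,p(r)\,dr\ge0,\\
I_2&=r_0t\,p(r_0)\{\tanh(s_0t)-b(s_0)\sin(\omega s_0t)\},\\
I_3&=\int_{r_0}^\infty G(r)p(r)\,dr,\qquad G(r)=\partial_\theta\{b(r\cos\theta)\sin(\omega r\sin\theta)\}.
\end{aligned}$$
Write $s=r\cos\theta$. Using (8) and $|\sin\omega x|\le\omega\min\{x,1\}$ for $x\ge0$, we obtain, for small $c_0$,
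$$I_2\ge c\,r_0t\,p(r_0)\min\{s_0t,1\},\qquad |G(r)|\le Cc_0(r_0/r)^\beta\big(t\min\{ts,1\}+s\big).$$

Suppose first that $r_0\le2$. Then $s_0t\le2$, and
$$I_1+I_2\ge c(1+t^2)s_0r_0^{\nu+1}.$$
Since $\int_0^\infty Gp=u_0'\ge0$, we also have
$$I_3\ge-\int_0^{r_0}|G|\,p\ge-Cc_0(1+t^2)s_0r_0^{\nu+1}.$$

Suppose next that $r_0>2$. Then $t\ge s_0t=(r_0^2-s_0^2)^{1/2}>1$. Hence $I_2\ge ct\,p(r_0)$, whereas
$$|I_3|\le Cc_0t\int_{r_0}^\infty rp(r)\,dr\le Cc_0t\,p(r_0).$$
In both cases $u'\ge0$ for small $c_0$. ∎

### B.3 Proofs of Theorems 2 and 3(a)

**The reduction.** Given $(Z,\Theta)$, draw $W\sim\chi_\nu$, set $X=Z/W$, and draw $S$ with tilt
$$e^{1/2}b(W)1\{W>s_0\}\sin\Theta.$$
Computing $b$ to sufficiently fine inverse-polynomial accuracy changes the law of the whole sample by $o(1)$ in total variation.

Null samples produce a law $Q_\emptyset$ under which $S$ is independent of $X$. This law satisfies Assumptions 1 and 2.

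For planted samples, $E[\sin\Theta\mid Z]=e^{-1/2}\sin(\omega w^TZ)$. They therefore produce a law $Q_w'$ whose total variation distance from $Q_w$ is at most $P(W\le s_0)\le Cs_0^\nu$.

We may assume $\tau<1$. Choose $\beta\in((\nu-1)_+,\tau\nu)$, $s_0=d^{-K}$ and $n=\lfloor c_1s_0^{-\nu}\rfloor$. For small $c_1$, samples of size $n$ from $Q_w$ and $Q_w'$ can be coupled to agree with probability $0.9$. Given $A$, for large $K$ both $d^An^{-\tau}$ and $s_0^\nu$ are $o(\gamma)$ as $d\to\infty$.

Under $Q_w$, the function $\delta\mapsto E[\xi h_{v^\star,\delta}]$ is concave and vanishes at $0$ and $1$. Lemma 5 thus gives
$$E[\xi h_{v^\star,\delta}]\ge c\gamma\min\{\delta,1-\delta\}.\tag{10}$$

**Regret.** By (6) and (10), $R^\star\ge1/4+c\gamma$ under $Q_w$. Run an algorithm with exponent $\tau$ on the transformed samples.

In the planted case, Markov's inequality and the coupling show that its output has $R(\hat v)\ge1/4+c\gamma/2$ with probability at least $0.8$. Evaluating $R$ under $Q_w'$ instead of $Q_w$ changes it by $O(s_0^\nu)=o(\gamma)$. In the null case, $R(v)=1/4$ for every $v$.

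Estimating $R(\hat v)$ from polynomially many fresh samples distinguishes the two cases, contradicting Assumption 3.

**Coverage.** We use the following test here and in the remaining proofs. Let $\epsilon$ be inverse-polynomial in $d$, and suppose that the null coverage $\mathrm{WC}_\emptyset$ can be approximated in polynomial time. Suppose also that
$$\mathrm{WC}_\emptyset(q)-\mathrm{WC}_w(q)\ge\epsilon\quad\text{whenever}\quad|\mathrm{WC}_w(q)-(1-\alpha)|\le\alpha(1-\alpha)/2.\tag{11}$$
Declare "planted" when $|\mathrm{WC}_\emptyset(\hat q)-(1-\alpha)|>\epsilon/2$. If $\hat q$ has expected coverage error $o(\epsilon)$ under both laws, this test distinguishes them.

For laws of the form (6), $q^2\le\mathrm{WC}(q)\le q$ on $[0,1]$. The condition in (11) therefore forces $q(1-q)\ge c_\alpha$. Thus (11) holds with $\epsilon=c_\alpha(a_w-a_\emptyset)$.

In the present construction, $a_\emptyset=0$, and $a_w\ge c_\delta\gamma$ by (10). The coupling costs at most $0.1$ in success probability. This proves Theorem 2.

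**Theorem 3(a).** Take instead $s_0=c\zeta^{1/\nu}$. By Lemmas 1, 2 and 5, $Q'_w$ itself belongs to $\mathcal Q(\nu,\kappa,\zeta)$, so no coupling is needed and any polynomial sample size is allowed. Since $d^A\zeta^\tau=o(\gamma)$ for large $K$, the regret test applies. ∎

### B.4 Proof of Theorem 3(b)

We place a small hard cluster at the boundary of the worst half-space. Use the construction of Appendix B.2 with one degree of freedom and small $\beta$, so that $\gamma=s_0^\beta\omega^{-3}$. With $\nu$ as in the theorem, set
$$m=c\,\zeta^{(1-1/\nu)/2},\qquad s_0=m^{(\nu+1)/(\nu-1)}.$$
Then $ms_0$ is a small constant multiple of $\zeta$.

Let $(X,S)\sim Q_w$, and let $U$ be independent and uniform on $[-1,1]$. Form a mixture with covariates in $\mathbb R^{d+2}$; the two added dimensions affect only constants.

- *Cluster,* with probability $m$: the covariate is $(0,U,mX)$ and the score is $S$.
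- *Background,* with probability $1-m$: the covariate is $(mw^TX,0,0)$ and the score is $S$, conditioned on $1\le m|w^TX|\le2$.

Take $v^\star=(1,0,w)$. The two components share the conditional law of $S$ given $T$. The cluster satisfies (1), by Lemma 5 and conditioning on $U$. The background satisfies (1) because its covariate is a function of $T$. Averaging (1) over the components shows that the mixture has zero defect.

**The planted law.** Condition the cluster on $W>s_0$. This changes the mixture by at most $Cms_0$ in total variation, so by Lemma 2 the defect is at most $\zeta$. The density of $T$ is bounded by a constant, and
$$E|T|^\nu\le2^\nu+Cm^{1+\nu}E[W^{-\nu};W>s_0]\le2^\nu+Cm^{1+\nu}s_0^{1-\nu}\le C_\nu.$$
After rescaling $v^\star$, this law belongs to $\mathcal Q(\nu,\kappa,\zeta)$.

**The null law.** In addition, set the tilt in the cluster to zero. The conditional mean of the tilt given the covariates is now a nondecreasing function of the projection on $(1,1,0)$. That projection lies in $[-2,2]$ and has bounded density. So this law belongs to $\mathcal Q(\nu,\kappa,0)$.

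**Sampling.** The reduction of Appendix B.3, with $W$ conditioned to exceed $s_0$, produces the cluster in both cases. The background does not depend on $w$. It can be sampled from the one-dimensional version of $Q_w$, with the same $\omega$, by rejection with acceptance probability of order $m$.

**Separation.** Under the null law, the positive side of $(1,1,0)$ has mass $1/2$ and attains $a_\emptyset$. We can therefore estimate $a_\emptyset$ by simulation.

Under the planted law, $\{T>0\}$ has mass $1/2$ and contains the same part of the background. Lemma 5 gives, for large $K$,
$$a_w-a_\emptyset\ge m(c\gamma-Cs_0)\ge c\,d^{-3/2}\,\zeta^{(1-1/\nu)/2+\beta(\nu+1)/(2\nu)}.$$
Choose $\beta$ so that the exponent of $\zeta$ is below $\tau/2$, and then choose $K$ large. The error $d^A\zeta^{\tau/2}$ is then $o(a_w-a_\emptyset)$, and the test following (11) contradicts Assumption 3. ∎

### B.5 Proof of Theorem 4

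Let $B\sim\mathrm{Bernoulli}(1/d)$ and $S=B+U$, with $U$ uniform on $[0,1]$ and independent of $(B,X)$. Given $B=1$, let $X$ be uniform on the centered ball of radius $1/\omega$. Given $B=0$, let $X$ have density
$$1-e^{-1/2}\sin(\omega w^Tx)$$
relative to $\mathsf N(0,I_d)$. In the null law, this density is $1$.

In either case, accepting $Z$ with probability $(1-\sin\Theta)/2$ produces the component $B=0$. All unit projections are uniformly sub-Gaussian and have density at most $1+C\omega\sqrt d/d\le C$.

**Dominance.** The null law satisfies Assumption 1 by symmetry. For the planted law, it suffices to check dominance for the event $\{B=1\}$, since $E[g(S)\mid B,X]$ is a nondecreasing affine function of $B$.

Consider $H=\{v^Tx>t\}$ with $\|v\|=1$, and suppose first that $|t|\le1/\omega$. Then $P(H\mid B=1)$ does not depend on $v$. By (7), $P(H\mid B=0)$ is nonincreasing in $\rho=v^Tw$, because $\cos(\omega\rho t)\ge\cos1$. So the direction $w$ captures the same mass of $\{B=1\}$ with no more total mass. Since the curves $L$ are nondecreasing, dominance holds for $H$.

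Half-spaces with $t>1/\omega$ capture none of $\{B=1\}$. Those with $t<-1/\omega$ capture no more of it than at $t=-1/\omega$, and have more total mass. Hence Assumption 1 holds.

**Separation.** For $q\in[0,1]$, we have $\mathrm{WC}(q)=q(1-a)$, where now
$$a=\sup\{P(B=1\mid X\in H):P(H)\ge\delta\}\in[1/d,\ 1/(\delta d)].$$
For large $d$, every half-space with $|t|\le1/\omega$ has mass at least $1/3$ under both laws. The null supremum is attained at one such $t$.

At this $t$, with $v=w$, planting leaves $P(B=1,X\in H)$ unchanged. By (7), it reduces $P(H)$ by
$$(1-d^{-1})e^{-1/2}\int_0^1\omega e^{-\omega^2(1-\rho^2)/2}\varphi(t)\cos(\omega\rho t)\,d\rho\ge c/\omega .$$
Therefore $a_w-a_\emptyset\ge cd^{-3/2}$.

Since $a_w\to0$, the condition in (11) forces $q\in[c_\alpha,1]$ for large $d$. Thus (11) holds with $\epsilon=c_\alpha d^{-3/2}$. The value $a_\emptyset$ can be approximated by a one-dimensional search. Any positive exponent would give error $o(\epsilon)$ from polynomially many samples, contradicting Assumption 3. ∎
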